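# On the stick-breaking processes that have Pitman–Yor tails: Transport maps and an integral test

Claude

*Autonomous unpublished manuscript*

**Abstract** Pitman–Yor processes with a common positive discount can be transported onto one another without changing the decay of their tails. We ask which other stick-breaking processes can be reached from a Pitman–Yor process in such a way that the ratio of the two random tails has a finite positive limit. Throughout, the sticks lie in $(0,1)$, and the common centering is non-atomic with unbounded support. For i.i.d. sticks and a Dirichlet process we obtain a necessary and sufficient condition. It consists of a non-arithmetic condition, a match of one logarithmic moment, and an integral test in which the two ends of the stick distribution may cancel. In particular, every process with i.i.d. beta sticks has the tail of a Dirichlet process. The test also decides when two processes with i.i.d. sticks, one of them with finite logarithmic moment, can be coupled with tails of the same order. For independent sticks and discount $\sigma\in(0,1)$, a transport exists exactly when the weights have a finite positive $\sigma$-diversity.

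**Keywords** Coupling, Dirichlet process, Pitman–Yor process, Stick-breaking, Tail equivalence

## 1 Introduction

Sharp information on the tail of a random probability measure has mostly come from subordinators. This is how Doss and Sellke (1982) treated the Dirichlet process, and how Palacios et al. (2025) treated normalized generalized gamma processes. Gil-Leyva, Palacios Ramirez and de Carvalho (n.d.), henceforth GPC, took another route. They transported the sticks of one Pitman–Yor process onto those of another while keeping control of the tail, and asked whether such maps could shed light on general stick-breaking processes.

Here we study the reach of this method: *which stick-breaking processes are the image of a Pitman–Yor process under some tail-preserving map?* A positive answer transfers more than a pair of envelopes. It transfers every almost sure property of the tail that is unaffected by an asymptotically constant factor. A negative answer must rule out all couplings at once.

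We answer the question for i.i.d. sticks and every Pitman–Yor process, and for arbitrary independent sticks when the discount is positive. To our knowledge it has not been considered before.

### 1.1 Background on stick-breaking processes

Fix a non-atomic probability measure $P_0$ on $\mathbb R_+$ with unbounded support. A stick-breaking process (Ishwaran and James 2001) is a random probability measure

$$P=\sum_{j\ge1}\pi_j\delta_{\xi_j},\qquad \pi_j=\nu_j\prod_{i<j}(1-\nu_i),\qquad \xi_j\overset{\rm iid}{\sim}P_0,$$

where the sticks $\nu_j\in(0,1)$ are independent of the atoms and $\sum_j\pi_j=1$ a.s. Independent $\mathsf{Be}(1-\sigma,\theta+j\sigma)$ sticks give $\mathrm{PYP}(\sigma,\theta,P_0)$. The case $\sigma=0$ is the Dirichlet process $\mathrm{DP}(\theta,P_0)$.

Write

$$X_j=-\log(1-\nu_j),\qquad \eta_j=-\log\nu_j,\qquad S_j=X_1+\dots+X_j,$$

so that $-\log\pi_j=S_{j-1}+\eta_j$. For i.i.d. sticks we drop the index and put $\mu=\mathbb EX\in(0,\infty]$. The *span* is the largest $h>0$ such that $X\in h\mathbb Z$ a.s., and $h=0$ if there is none. We call

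$$\vartheta(y)=\frac{\mathbb P(\eta\le y)}{\mathbb E(X;\,X\le y)}\tag{1.1}$$

the *local precision*. It is defined for large $y$ and tends to $1/\mu$.

The perturbed random walk $S_{j-1}+\eta_j$ and the quantity $\mathbb P(\eta\le y)/\mu$ are familiar from work on the number of distinct values in a sample (Gnedin et al. 2010). Pitman and Yakubovich (2018) study the extremes of the sampled labels $j$ in the same model. Our concern is with the locations $\xi_j$.

### 1.2 Preview of some consequences

Take i.i.d. $\mathsf{Be}(a,b)$ sticks and let $\theta=1/\{\psi(a+b)-\psi(b)\}$, with $\psi$ the digamma function. The resulting process is the image of $\mathrm{DP}(\theta,P_0)$ under a map for which the ratio of the tails tends to one a.s.

For the geometric weights $v(1-v)^{j-1}$ the ratio cannot have a finite positive limit. It can be kept asymptotically between $(1-v)^{1/2}$ and $(1-v)^{-1/2}$, and no narrower interval of the form $[1/c,c]$ is possible.

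Matching $\theta=1/\mu$ is not enough in general. There are stick densities with $\mu=1/\theta$ for which the logarithm of the ratio is unbounded under every coupling.

### 1.3 On tail equivalence

Let $\bar G(x)=P\{(x,\infty)\}$, and define $\bar G_0$ from $P_0$ likewise. Primes refer to a second process $P'$ with the same centering. Adapting a term of Resnick (1971), we call $P$ and $P'$ *tail equivalent* if they admit a coupling under which $\bar G(x)/\bar G'(x)$ converges a.s., as $x\to\infty$, to a possibly random limit in $(0,\infty)$. Couplings can be glued along a common marginal, so this is an equivalence relation between laws. By Lemma 1 in Appendix A, the coupling can always be taken of the form $P=T(P')$ with $T$ measurable.

The variables $U_j=\bar G_0(\xi_j)$ are i.i.d. uniform, and a.s.

$$\bar G=F\circ\bar G_0,\qquad F(t)=\sum_j\pi_j\mathbf 1\{U_j<t\}.$$

The proofs therefore study $F(t)$ and $H(t)=-\log F(t)$ as $t\to0$.

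### 1.4 Outline

Section 2 represents the tail through a sequence of record atoms. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Record-type representations

### 2.1 Limits of stickwise transport

The weight transport maps of GPC keep the atoms and apply a quantile transformation to each stick. Between distinct laws with i.i.d. sticks, this construction never preserves the tail.

**Proposition 1 (Failure of stickwise transport)** *Let $P$ and $P'$ share the atoms $\xi_j$. Let the pairs $(\nu_j,\nu_j')$ be i.i.d. and independent of the atoms, with $\mathbb P(\nu\ne\nu')>0$. Then $|\log\{\bar G(x)/\bar G'(x)\}|\to\infty$ in probability.*

We will instead match only a sparse set of atoms.

### 2.2 Record atoms

In this subsection the sticks are i.i.d. and $\mu<\infty$. Put

$$p(u)=u\,\mathbb P(\eta\le1/u),\qquad m(u)=\mathbb E(X;X\le1/u),\qquad \lambda(u)=\frac{p(u)}{m(u)}=u\,\vartheta(1/u).$$

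Fix $V_0\in(0,1/2]$ so small that $p(u)\ge u/2$ and $m(u)\ge\mu/2$ for $u\le V_0$. On this range $1/(2\mu)\le\vartheta(1/u)\le2/\mu$. Starting from $R_0=0$, define

$$R_{k+1}=\min\{j>R_k:\ U_j<V_k,\ \eta_j\le1/V_k\},\qquad V_{k+1}=U_{R_{k+1}},\qquad Y_{k+1}=-\log\pi_{R_{k+1}}.$$

Thus we follow the record atoms, skipping those with exceptionally small sticks.

Block $k$ consists of the *failures* $R_k<j<R_{k+1}$ and the *success* $R_{k+1}$. Given the past and $V_k=u$, it has the following independent ingredients:

- the number of failures, which is geometric on $\{0,1,\dots\}$ with success probability $p(u)$;
- the pairs $(\nu_j,U_j)$ at the failures, which are i.i.d. with the law of $(\nu,U)$ conditioned on failure;
- the stick at the success, which has the law of $\nu$ given $\eta\le1/u$;
- the value $V_{k+1}$, which is uniform on $(0,u)$.

Hence $V=(V_k)_{k\ge1}$ is a Poisson process on $(0,V_0)$ with intensity $du/u$. Given $V$, the blocks are independent, and their first three ingredients keep the laws just described. For bounded measurable $f\ge0$, Campbell's theorem gives, a.s.,

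$$\sum_kf(V_k)<\infty\iff\int_0^{V_0}f(u)\,\frac{du}u<\infty.\tag{2.1}$$

**Proposition 2 (Dominant atom)** *For i.i.d. sticks with $\mu<\infty$,*

$$\sup_{V_{k+1}<t\le V_k}|H(t)-Y_{k+1}|\to0\quad\text{a.s.}$$

**Proposition 3 (Exponential representation)** *For i.i.d. sticks with $\mu<\infty$, an extension of the probability space carries variables $\tilde Y_k,\mathcal E_k$, $k\ge1$, such that:*

(i) *$\limsup_k|\tilde Y_k-Y_k|\le h/2$ a.s.;*

(ii) *for each $\ell$, given $(V,\tilde Y_\ell)$, the $\mathcal E_k$ with $k\ge\ell$ are independent exponentials with rates $\lambda(V_k)$;*

(iii) *a.s., $\tilde Y_{k+1}-\tilde Y_k=\mathcal E_k$ for all large $k$.*

Behind Proposition 3 is Rényi's exponential limit for geometric sums. Brown (1990) bounds its error in Kolmogorov distance under a second moment, and Peköz et al. (2013) give total variation bounds for integer summands. We need to approximate a sum of order $1/u$ to within a bounded or vanishing distance, with summable error probabilities, assuming only a first moment and no smoothness. Lemmas 2 and 3 provide this.

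## 3 Statement of main results

### 3.1 Identically distributed sticks and Dirichlet tails

**Theorem 1 (Integral test for tail transport)** *Let $P$ and $P'$ each have i.i.d. sticks, with $\mu'<\infty$, and put*

$$I=\int^\infty\{\vartheta(y)-\vartheta'(y)\}^2\,\frac{dy}y .$$

(a) *If $I<\infty$, there is a coupling of the form $P=T(P')$ under which*

$$\limsup_{x\to\infty}\left|\log\frac{\bar G(x)}{\bar G'(x)}\right|\le\frac{h+h'}2\quad\text{a.s.}$$

*In particular, the ratio tends to one if $h=h'=0$.*

(b) *If $I=\infty$, then under every coupling and for every $r>1$,*

$$\limsup_{x\to\infty}\ \bar G_0(x)\,|\log\bar G_0(x)|^r\left|\log\frac{\bar G(x)}{\bar G'(x)}\right|=\infty\quad\text{a.s.}$$

(c) *If $h>0=h'$, then under every coupling the ratio a.s. has no limit in $(0,\infty)$. If in addition $\nu$ is constant, then $\limsup_{x\to\infty}|\log\{\bar G(x)/\bar G'(x)\}|\ge h/2$ a.s.*

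So either the two log-tails can be kept a bounded distance apart, or they must repeatedly separate by almost $1/\bar G_0$, which is the typical size of $|\log\bar G'|$ itself. The square in $I$ has the same origin as in the dichotomy of Kakutani (1948).

**Corollary 1 (Dirichlet tails)** *A process with i.i.d. sticks is tail equivalent to $\mathrm{DP}(\theta,P_0)$ if and only if $h=0$,*

$$\mu=\frac1\theta\qquad\text{and}\qquad\int_1^\infty\big\{\theta\,\mathbb E(X;X>y)-\mathbb P(\eta>y)\big\}^2\frac{dy}y<\infty.\tag{3.1}$$

*The limiting ratio can then be taken equal to one. The integral is finite whenever*

$$\mathbb E(X\log^+X)+\mathbb E\log^+\eta<\infty.\tag{3.2}$$

Under (3.1), whatever the span, Theorem 1(a) transfers the envelopes of Doss and Sellke (1982). For $r,s>1$, a.s. for all large $x$,

$$\exp\left\{-\frac{s\log|\log\theta\bar G_0(x)|}{\theta\bar G_0(x)}\right\}\le\bar G(x)\le\exp\left\{-\frac1{\theta\bar G_0(x)|\log\theta\bar G_0(x)|^r}\right\},$$

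since a bounded factor is absorbed by changing $r$ and $s$.

Sufficiency extends to the exchangeable sticks of Gil-Leyva and Mena (2020).

**Corollary 2 (Exchangeable sticks)** *Let the sticks be exchangeable with directing measure $\Lambda$. Suppose that (3.2) holds for the first stick and that $\Lambda$ a.s. has span zero. Put $1/\Theta=-\int\log(1-v)\,\Lambda(dv)$. Then $P$ can be coupled with a random measure $P'$ satisfying $P'\mid\Theta\sim\mathrm{DP}(\Theta,P_0)$ so that $\bar G/\bar G'\to1$ a.s.*

### 3.2 Independent sticks and positive discount

**Theorem 2 (Pitman–Yor tails)** *Let $\sigma\in(0,1)$ and $\theta>-\sigma$. Let $P$ have independent sticks, not necessarily identically distributed. The following are equivalent.*

(a) *$P$ is tail equivalent to $\mathrm{PYP}(\sigma,\theta,P_0)$.*

(b) *As $z\to0$, $z^\sigma\#\{j:\pi_j>z\}$ converges a.s. to a limit in $(0,\infty)$.*

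(c) *There are constants $r_j>0$ such that $r_j^{-1}\prod_{i<j}(1-\nu_i)$ converges a.s. to a limit in $(0,\infty)$, and $z^\sigma\sum_j\mathbb P(r_j\nu_j>z)\to1$ as $z\to0$.*

Condition (b) says that the weights have a finite positive $\sigma$-diversity. Its sufficiency is elementary, and the content of the theorem lies in the converse. Under these conditions the envelopes and the M-variation in Theorems 1 and 2 of GPC hold for $P$, with different random constants.

For i.i.d. sticks, $\#\{j:\pi_j>z\}=O(|\log z|)$ a.s. by the law of large numbers, so (b) fails. Corollary 1 therefore lists all processes with i.i.d. sticks that are tail equivalent to some Pitman–Yor process.

## 4 Illustrations

**Example 1 (Beta and constant sticks)** For i.i.d. $\mathsf{Be}(a,b)$ sticks, $h=0$, (3.2) holds and $\mu=\psi(a+b)-\psi(b)$. For $\nu\equiv v$ we have $h=\mu=-\log(1-v)$, and (3.1) holds with $\theta=1/h$. Theorem 1 gives the first two claims of Section 1.2.

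**Example 2 (Cancellation between the two ends)** Fix $\theta,\beta>0$ and $a,b\ge0$. Choose a stick density with $\mu=1/\theta$ such that, for large $y$,

$$\mathbb P(\eta>y)=a(\log y)^{-\beta},\qquad \mathbb E(X;X>y)=b(\log y)^{-\beta}.$$

These requirements concern arbitrarily small neighbourhoods of $0$ and $1$, so the remaining mass can be used to adjust $\mu$. The process is tail equivalent to a Dirichlet process if and only if $\beta>1/2$ or $a=\theta b$.

For $\beta\le1/2$, therefore, either very small sticks or very large sticks alone destroy the Dirichlet tail, while the two together can restore it. In that range, distinct values of $a-\theta b$ give a continuum of pairwise inequivalent processes with the same $\mu$.

**Example 3 (Linearly growing parameter)** Let $\nu_j\sim\mathsf{Be}(a,b+cj)$ independently, with $a,c>0$ and $b>-c$, and put $\sigma=c/(a+c)$. Then $\mathbb EX_j=a/(cj)+O(j^{-2})$ and $\operatorname{Var}X_j=O(j^{-2})$. So the product in Theorem 2(c) converges with $r_j=j^{-a/c}$.

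Moreover, $j\nu_j$ has bounded mean and converges in law to a gamma variable $\zeta$. Markov's inequality and dominated convergence give

$$z^\sigma\sum_j\mathbb P(r_j\nu_j>z)=z^\sigma\sum_j\mathbb P\{j\nu_j>(z^\sigma j)^{1/\sigma}\}\to\mathbb E\zeta^\sigma .$$

After rescaling $r_j$, Theorem 2 shows that the process is tail equivalent to every Pitman–Yor process with discount $c/(a+c)$.

## 5 Closing remarks

Tail-preserving transport reaches well beyond the Pitman–Yor family. For i.i.d. sticks with span zero and $\mu<\infty$, the local precision modulo $L^2(dy/y)$ at infinity is a complete invariant for tail equivalence. The Dirichlet processes correspond to the constant functions.

We have not classified pairs with $\mu=\mu'=\infty$, nor the processes with non-identically distributed sticks that have Dirichlet tails. For two positive spans, Theorem 1 decides whether the log-ratio can be bounded but not whether it can converge. Our maps come from existence theorems, and we claim no optimality for a transport cost.

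## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $d_{\rm TV}$ is the total variation distance between laws.

### Appendix A. Auxiliary lemmata

Lemma 1 turns couplings into maps. Lemma 2 is a smoothing inequality for the Lévy–Prokhorov distance; see Bobkov (2016) for a survey of such inequalities. It has no remainder term for the tails of the kernel, and its proof borrows the idea of Beurling–Selberg majorants (Vaaler 1985). Lemma 3 is a local version of Rényi's theorem. Smoothing by a small noise is used similarly, for the central limit theorem, by Bobkov and Marsiglietti (2019).

**Lemma 1** *Let $\bar G_0(x_0)=1/2$, and let $Q'$ be the restriction of a stick-breaking process $P'$ to $(x_0,\infty)$. For any coupling $(P,P')$ there is a measurable $T$ such that $(T(P'),Q')$ has the law of $(P,Q')$.*

*Proof* Condition on $Q'$, on the weights of $P'$, and on the set of indices of its atoms in $[0,x_0]$. These atoms are then i.i.d. from a non-atomic law. Hence the law of $P'$ given $Q'$ is non-atomic. A Borel isomorphism and the conditional probability integral transform give a uniform variable $w(P')$ independent of $Q'$. Use it to sample from the conditional law of $P$ given $Q'$. □

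Call a random variable *band-limited* if it has finite variance and a compactly supported characteristic function.

**Lemma 2** *For every $\varepsilon>0$ there are band-limited $Z_1,Z_2$ with the following property. Any real random variables $A,\mathcal E$ can be coupled so that*

$$\mathbb P(|A-\mathcal E|>\varepsilon)\le d_{\rm TV}(A+Z_1,\mathcal E)+d_{\rm TV}(A+Z_2,\mathcal E),$$

*where on the right $Z_i$ is independent of $A$.*

*Proof* Let $Z_2$ have density proportional to $(\sin z/z)^4$. Then $\mathbb P(z<Z_2<z+\varepsilon/2)\ge c_\varepsilon z^{-4}$ for $z\ge\varepsilon/2$. Let $Z_1$ have density proportional to $\{\sin(bz)/z\}^6$, with $b$ so large that $\mathbb EZ_1^4\le c_\varepsilon$. Both are symmetric and band-limited, and

$$\mathbb P(Z_1>z)\le\mathbb P(z<Z_2<z+\varepsilon/2),\qquad z\ge\varepsilon/2.\tag{A.1}$$

For a closed set $B$, let $O$ be its open $\varepsilon$-neighbourhood and let $K=\{x:\operatorname{dist}(x,O^c)\ge\varepsilon/2\}$. If $x\in B$, its component in $O$ is $(x-l,x+r)$ with $l,r\in[\varepsilon,\infty]$. Apply (A.1) at $r-\varepsilon/2$ and, by symmetry, at $l-\varepsilon/2$, omitting infinite endpoints. This gives $\mathbb P(x+Z_1\notin K)\le\mathbb P(x+Z_2\in O\setminus K)$. Therefore, for all real $x$,

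$$\mathbf 1_B(x)\le\mathbb P(x+Z_1\in K)+\mathbb P(x+Z_2\in O\setminus K).$$

Integrating against the law of $A$ yields $\mathbb P(A\in B)\le\mathbb P(\mathcal E\in O)+\delta$, where $\delta$ is the sum of the two distances. By the theorem of Strassen (1965), this inequality for all closed $B$ gives a coupling with $\mathbb P(|A-\mathcal E|>\varepsilon)\le\delta$. □

In the setting of Section 2.2, let $A(u)$ be the sum of the $X_j$ over the failures of a block with $V_k=u$. Let $\mathcal E(u)$ be exponential with rate $\lambda(u)$. Put

$$\rho(u)=u^{1/4}\,\mathbb E\{\min(X,1/u)^{5/4}\},\qquad\text{so that}\quad\int_0^\infty\rho(u)\frac{du}u=5\mu\tag{A.2}$$

by Tonelli's theorem.

**Lemma 3** *Suppose that $\mu<\infty$. Let $Z$ be independent of $A(u)$, band-limited if $h=0$ and uniform on $(-h/2,h/2)$ if $h>0$. Then*

$$d_{\rm TV}(A(u)+Z,\mathcal E(u))\le C\rho(u),\qquad u\le V_0,$$

*where $C$ does not depend on $u$.*

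*Proof* In this proof primes denote derivatives. Write $p=p(u)$, $m=m(u)$ and $M=u^{-1/4}\rho(u)$. Since $M\ge c$, it suffices to consider small $u$.

Replace each summand $X$ by $\tilde X=X\mathbf 1\{X\le1/u\}$. This changes $A(u)$ with probability at most $\mathbb P(X>1/u)/p\le2\rho(u)$. The modified sum and $\mathcal E(u)$ have characteristic functions $\chi_1=p/d_1$ and $\chi_2=p/d_2$, where

$$d_1(s)=1-\mathbb Ee^{is\tilde X}+u\,\mathbb E(e^{is\tilde X};\eta\le1/u),\qquad d_2(s)=p-ism.$$

We have $|d_1'|,|d_2'|\le2\mu$, and

$$d_1-d_2=\mathbb E(1-e^{is\tilde X}+is\tilde X)+u\,\mathbb E(e^{is\tilde X}-1;\eta\le1/u).\tag{A.3}$$

Let $\kappa$ be the characteristic function of $Z$. If $h=0$, choose $s_1$ with $\kappa=0$ outside $[-s_1,s_1]$. If $h>0$, let $s_1=\pi/h$. Put $w=u+|s|$ and $\Psi=\chi_1\kappa-\chi_2$.

*Denominators.* Clearly $|d_2|\ge cw$ on $\mathbb R$. By (A.3) and dominated convergence, there is $s_0\in(0,s_1)$ such that, for $|s|\le s_0$ and small $u$,

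$$|d_1-d_2|\le|s|\,[\,2\,\mathbb E\{X\min(1,|s|X)\}+\mu u\,]\le\mu|s|/4\le|d_2|/2 .$$

On $s_0\le|s|\le s_1$, $d_1$ converges uniformly as $u\to0$ to $1-\mathbb Ee^{isX}$, which has no zero there. Hence $|d_1|\ge cw$ on $[-s_1,s_1]$.

*Frequencies $|s|\le s_1$.* The inequalities $|1-e^{ix}+ix|\le2|x|^{5/4}$ and $|e^{ix}-1|\le\min(|x|,2|x|^{1/4})$ give

$$|d_1-d_2|\le CMw^{5/4},\qquad|d_1'-d_2'|\le CMw^{1/4}.$$

Thus $|\chi_1-\chi_2|\le CuMw^{-3/4}$ and $|\chi_1'-\chi_2'|\le CuMw^{-7/4}$. Write $\Psi=(\chi_1-\chi_2)\kappa+\chi_2(\kappa-1)$. Using $|\kappa-1|\le C|s|$, $|\kappa'|\le C$, $|\chi_2|\le Cu/w$ and $|\chi_2'|\le Cu/w^2$, we obtain

$$|\Psi|\le CuMw^{-3/4},\qquad|\Psi'|\le CuMw^{-7/4}.\tag{A.4}$$

*Frequencies $|s|>s_1$.* We claim that

$$|\Psi|\le Cu/|s|,\qquad|\Psi'|\le C/|s|.\tag{A.5}$$

The term $\chi_2$ satisfies these bounds, which settles the case $h=0$. For $h>0$, let $\langle s\rangle$ be the distance from $s$ to $(2\pi/h)\mathbb Z$. Periodicity gives $|\chi_1|\le Cu/(u+\langle s\rangle)$ and $|\chi_1'|\le Cu/(u+\langle s\rangle)^2$. Also $|\kappa|\le\langle s\rangle/|s|$ and $|\kappa'|\le C/|s|$. These imply (A.5).

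*Conclusion.* Integrating the squares of (A.4) and (A.5), and using $\rho(u)\ge cu^{1/4}$, gives $\|\Psi\|_2\le Cu^{1/2}\rho(u)$ and $\|\Psi'\|_2\le Cu^{-1/2}\rho(u)$. Let $f$ be the difference of the two densities, so that $\Psi$ is its Fourier transform. By Cauchy–Schwarz and Plancherel,

$$\|f\|_1^2\le\frac\pi u\int(1+u^2x^2)f(x)^2\,dx=\frac{\|\Psi\|_2^2+u^2\|\Psi'\|_2^2}{2u}\le C\rho(u)^2.\qquad\square$$

### Appendix B. Proofs on record representations

**Proof of Proposition 1**

The index $J=J(t)=\min\{j:U_j<t\}$ is independent of the sticks and tends to infinity as $t\to0$. Since $\pi_J\le F(t)\le\sum_{j\ge J}\pi_j$,

$$S_{J-1}\le H(t)\le S_{J-1}+\eta_J.\tag{B.1}$$

So $H-H'$ differs from $S_{J-1}-S'_{J-1}$ by at most $\eta_J+\eta_J'$, whose law does not depend on $t$. A random walk whose steps are not a.s. zero tends to infinity in modulus, in probability. □

For the next two proofs, let $A_k$ be the sum of the $X_j$ over the failures of block $k$, and let $X_k^*,\eta_k^*$ be the values at its success. Given $V$, their means are at most $2\mu/V_k$, $2\mu$ and $2\mathbb E(\eta;\eta\le1/V_k)$, respectively. As $\int_0^\infty\mathbb E(\eta;\eta\le1/u)\,du=1$, Campbell's formula gives

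$$\mathbb E\sum_{k\ge0}V_k(1+X_k^*+\eta_k^*)<\infty.\tag{B.2}$$

**Proof of Proposition 2**

For $V_{k+1}<t\le V_k$,

$$0\le F(t)e^{Y_{k+1}}-1\le\sum_{j\ne R_{k+1}}\pi_je^{Y_{k+1}}\mathbf 1\{U_j<V_k\}.$$

Truncate each term on the right at one. Let $B_k^+$ and $B_k^-$ be the resulting sums over $j>R_{k+1}$ and $j<R_{k+1}$. Truncation has no effect once $B_k^++B_k^-<1$, so it suffices to show that $\mathbb E\sum_{k\ge1}B_k^\pm<\infty$.

*Later indices.* For $j>R_{k+1}$ we have $\pi_je^{Y_{k+1}}\le\exp\{\eta_k^*-(S_{j-1}-S_{R_{k+1}})\}$. Given the history up to the stopping time $R_{k+1}$, the mean of $B_k^+$ is thus at most

$$V_k\sum_{n\ge0}\min\{1,e^{\eta_k^*}(\mathbb Ee^{-X})^n\}\le CV_k(1+\eta_k^*).$$

Now apply (B.2).

*Earlier indices.* An index $j<R_{k+1}$ with $U_j<V_k$ must be a failure in some block $l\le k$, and then $\eta_j>1/V_l$. Given $V$, the expected number of such indices in block $l$ with $\eta_j\in dz$ is at most

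$$2(V_k/V_l)\,\mathbf 1\{z>1/V_l\}\,\mathbb P(\eta\in dz).$$

For such an index, $\pi_je^{Y_{k+1}}=e^{W-z}$, where $W=X_j+\dots+X_{R_{k+1}-1}+\eta_k^*$. Here $X_j\le1$, because $\eta_j>2$. After a failure, the rest of a block is a fresh copy of that block. Hence, given $V$ and block $l$ up to $j$, the mean of $1+W$ is at most $C\Sigma_k$, where $\Sigma_k=\sum_{l=0}^kV_l^{-1}$. Since $\min(1,e^{W-z})\le(1+W)/z$, we get

$$\mathbb E(B_k^-\mid V)\le C\int V_k\,\Sigma_k(z)\min(1,\Sigma_k/z)\,\mathbb P(\eta\in dz),\qquad\Sigma_k(z)=\sum_{l=0}^k\frac{\mathbf 1\{V_l>1/z\}}{V_l}.$$

We sum over $k\ge1$ by Mecke's formula, inserting a point $V_k=u$ into the Poisson process. Put $b=\min(1/u,z)$. The points $u$ and $V_0$ contribute at most $b$ each to $\Sigma_k(z)$. The other points contribute a Poisson sum with mean at most $b$ and variance at most $b^2/2$. So $\Sigma_k(z)$ has $L^2$ norm at most $4b$, and likewise $\Sigma_k$ has $L^2$ norm at most $4/u$. By Cauchy–Schwarz, for every $z>0$,

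$$\mathbb E\sum_{k\ge1}V_k\Sigma_k(z)\min(1,\Sigma_k/z)\le16\int_0^\infty\min(1,uz)\min\Big(1,\frac1{uz}\Big)\frac{du}u=32.\qquad\square$$

**Proof of Proposition 3**

For $k\ge1$,

$$Y_{k+1}-Y_k=A_k+D_k,\qquad D_k=X_{k-1}^*-\eta_{k-1}^*+\eta_k^*,$$

and $\sum_kV_k|D_k|<\infty$ a.s. by (B.2). Let $\mathcal H$ be the $\sigma$-field generated by $V$, $A_0$ and all the starred variables. Given $\mathcal H$, the $A_k$ with $k\ge1$ are independent and distributed as $A(V_k)$.

For each $n$ and $u\le V_0$ there is a coupling with

$$\mathbb P\{|A(u)-\mathcal E(u)|>h/2+1/n\}\le C_n\rho(u).\tag{B.3}$$

For $h=0$ this follows from Lemmas 2 and 3. For $h>0$ it follows from Lemma 3 and a maximal coupling, since $|Z|\le h/2$. The admissible pairs of a value $u$ and a coupling form a Borel set with compact sections, so the coupling can be chosen measurably in $u$.

By (A.2), choose $V_0\ge u_1>u_2>\cdots\to0$ with $C_n\int_0^{u_n}\rho(u)\,du/u\le2^{-n}$. Use the $n$th coupling on $(u_{n+1},u_n]$, and the first one above $u_1$. With independent randomizations, attach in this way an exponential variable $\hat{\mathcal E}_k$ to each $A_k$, $k\ge1$. The expected number of $k$ for which the event in (B.3) occurs is finite. Hence $\delta_k=A_k-\hat{\mathcal E}_k$ satisfies $\limsup_k|\delta_k|\le h/2$ a.s.

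Put $\delta_0=0$ and $\tilde Y_k=Y_k-\delta_{k-1}$. Then (i) holds, and

$$\tilde Y_{k+1}-\tilde Y_k=\hat{\mathcal E}_k+\Delta_k,\qquad\Delta_k=D_k+\delta_{k-1}.$$

We define the $\mathcal E_k$ recursively. Let $\mathcal F_k$ be generated by $\mathcal H$ and $(A_l,\hat{\mathcal E}_l,\mathcal E_l)_{1\le l<k}$. Both $\tilde Y_k$ and $\Delta_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the variable $\hat{\mathcal E}_k$ is exponential with rate $\lambda(V_k)$. Using a fresh randomization, let $\mathcal E_k$ have this same conditional law and be maximally coupled with $\hat{\mathcal E}_k+\Delta_k$. This gives (ii).

Shifting an exponential law of rate $\lambda$ by $a$ moves it by $1-e^{-\lambda|a|}$ in total variation. Therefore

$$\sum_k\mathbb P(\mathcal E_k\ne\hat{\mathcal E}_k+\Delta_k\mid\mathcal F_k)\le C\sum_kV_k|\Delta_k|<\infty\quad\text{a.s.}$$

The conditional Borel–Cantelli lemma gives (iii). □

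### Appendix C. Proofs of main results

**Proof of Theorem 1**

When $\mu<\infty$, we use the same $V_0$ for both processes. Any coupling of $P$ and $P'$ extends, by sampling from conditional laws, to their sticks and to the variables of Proposition 3.

*Part (a).* Since $I<\infty$, we have $\mu=\mu'$. We use the following theorem of Goldstein (1979); see also Thorisson (2000, Chapter 4). If the total variation distance between the laws of the $n$-shifts of two random sequences in a Polish space tends to zero, then the sequences can be coupled to agree from an a.s. finite index on.

For $n\ge\ell$, let $\mathcal L_n$ be the law of $(V,(\tilde Y_k)_{k>n})$, and let $\mathcal M_{\ell,n}$ be the law of $(V,(\mathcal E_\ell+\dots+\mathcal E_{k-1})_{k>n})$. Let $\alpha_\ell$ be the probability that the identity in Proposition 3(iii) fails for some $k\ge\ell$, so that $\alpha_\ell\to0$. Outside that event, $\tilde Y_k=\tilde Y_\ell+\mathcal E_\ell+\dots+\mathcal E_{k-1}$. For all $k>n$ at once, the term $\tilde Y_\ell$ can be regarded as a shift of $\mathcal E_n$. Proposition 3(ii) then gives

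$$d_{\rm TV}(\mathcal L_n,\mathcal M_{\ell,n})\le\alpha_\ell+\mathbb E\min\{1,\lambda(V_n)|\tilde Y_\ell|\}.$$

The last term vanishes as $n\to\infty$. The same bound holds for $P'$.

Exponential laws with rates $\lambda,\lambda'$ have Hellinger affinity $2\sqrt{\lambda\lambda'}/(\lambda+\lambda')\ge1-(\lambda/\lambda'-1)^2$. As $V$ and $V'$ have the same law, the Hellinger bound for product measures gives

$$d_{\rm TV}(\mathcal M_{\ell,n},\mathcal M'_{\ell,n})\le\beta_\ell:=\mathbb E\min\Big\{1,\ C\Big[\sum_{k\ge\ell}\{\vartheta(1/V_k)-\vartheta'(1/V_k)\}^2\Big]^{1/2}\Big\}.$$

By (2.1) and dominated convergence, $\beta_\ell\to0$. Thus $\limsup_nd_{\rm TV}(\mathcal L_n,\mathcal L_n')\le\alpha_\ell+\alpha_\ell'+\beta_\ell$ for every $\ell$, and the limit is zero.

Apply Goldstein's theorem to $((V,\tilde Y_k))_k$ and $((V',\tilde Y'_k))_k$. We obtain a coupling with $V=V'$ and $\tilde Y_k=\tilde Y_k'$ for all large $k$. Sample the remaining variables, including $P$ and $P'$, from their conditional laws. Propositions 2 and 3(i) give $\limsup_{t\to0}|H(t)-H'(t)|\le(h+h')/2$ a.s. Lemma 1 provides the map.

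*Part (b), when $\mu=\infty$.* In (B.1), $tJ(t)$ converges in law to a standard exponential variable. By the law of large numbers, $tH(t)\to\infty$ in probability, whereas $tH'(t)$ is bounded in probability. So $t\{H(t)-H'(t)\}\to\infty$ in probability, and a.s. along a subsequence. This implies the claim.

*Part (b), when $\mu<\infty$.* Put $g(t)=1/(t|\log t|^r)$. Suppose that the event

$$\Omega_0=\{H(t)-H'(t)=O(g(t))\text{ as }t\to0\}$$

has positive probability. By Propositions 2 and 3, the jump of $H$ at $V_k$ has size $\mathcal E_k+O(1)$, and its other jumps near zero are bounded. By (2.1), $\sum_kV_kg(V_k)<\infty$ a.s. For each $K$ we have $\mathbb P\{\mathcal E_k\le Kg(V_k)\mid V\}\le CKV_kg(V_k)$, so $\mathcal E_k/g(V_k)\to\infty$ a.s. The same holds for $P'$.

On $\Omega_0$, the jumps of $H$ and $H'$ at $t$ differ by $O(g(t))$. Hence the sets $\{V_k\}$ and $\{V_k'\}$ agree up to finitely many points. At their common points $V_k=V'_{k'}$ we have $\mathcal E_k-\mathcal E'_{k'}=O(g(V_k))$. Summing over these points,

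$$\sum V_k|\mathcal E_k-\mathcal E'_{k'}|<\infty\quad\text{a.s. on }\Omega_0.\tag{C.1}$$

Let $f(u)=1/\vartheta(1/u)-1/\vartheta'(1/u)$, which is bounded on $(0,V_0]$, and define

$$Q(t)=\sum_{k\ge1:\,V_k\ge t}f(V_k)^2,\qquad N(t)=\sum_{k\ge1:\,V_k\ge t}f(V_k)\Big\{V_k\mathcal E_k-\frac1{\vartheta(1/V_k)}\Big\}.$$

Define $Q'$ and $N'$ from $V'$, $\mathcal E'$ and $\vartheta'$, with the same $f$. As $I=\infty$, (2.1) shows that $Q,Q'\to\infty$ a.s. Given $V$, the terms of $N$ are independent and centered, with variances at most $Cf(V_k)^2$. Kolmogorov's strong law gives $N/Q\to0$ a.s., and likewise $N'/Q'\to0$ a.s.

On $\Omega_0$, however, $Q'=Q+O(1)$, and (C.1) gives $N'-N=Q+O(1)$. This is a contradiction.

*Part (c).* By (b) we may assume $I<\infty$, so that $\mu<\infty$. Work on the circle $\mathbb R/h\mathbb Z$. Every $Y_k$ lies in the image of $\{0\}\cup\{-\log(1-e^{-nh}):n\ge1\}$, which is countable and compact. By Proposition 2, $H(t)$ has only countably many limit points on the circle as $t\to0$. If $\nu$ is constant, it has exactly one.

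Since $h'=0$, the difference $Y_k'-(\mathcal E_1'+\dots+\mathcal E'_{k-1})$ converges a.s. Given $V'$ and the earlier terms, each $\mathcal E_k'$ modulo $h$ has a density bounded below by a positive constant, because the rates are bounded. The partial sums therefore visit every arc infinitely often. So every point of the circle is a.s. a limit point of $H'(t)$.

It follows that $H-H'$ a.s. has no finite limit. If $\nu$ is constant, the point opposite to the single limit point of $H$ gives $\limsup_{t\to0}|H-H'|\ge h/2$. □

**Proof of Corollary 1**

For $\mathsf{Be}(1,\theta)$ sticks, $X'$ is exponential with rate $\theta$. Thus $h'=0$, and $\vartheta'(y)-\theta$ decays exponentially. Finiteness of $I$ forces $\mu=1/\theta$, and in that case

$$\vartheta(y)-\theta=\frac{\theta\,\mathbb E(X;X>y)-\mathbb P(\eta>y)}{\mathbb E(X;X\le y)}.$$

So $I<\infty$ is equivalent to (3.1), and Theorem 1 applies. Under (3.2), both terms of the numerator are bounded and integrable against $dy/y$ on $(1,\infty)$, hence square integrable. □

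**Proof of Corollary 2**

Condition (3.2) holds conditionally on $\Lambda$ a.s., so Corollary 1 applies given $\Lambda$. Consider the pairs formed by a stick law and a coupling with the required marginals and a.s. limiting ratio one. They form a Borel set. The Jankov–von Neumann theorem selects such a coupling as a universally measurable function of the stick law. Mix these couplings over $\Lambda$. □

**Proof of Theorem 2**

*(c) implies (b).* The count $N(z)=\sum_j\mathbf 1\{r_j\nu_j>z\}$ has variance at most its mean. Chebyshev's inequality and Borel–Cantelli along $z_n=n^{-2/\sigma}$, followed by monotonicity, give $z^\sigma N(z)\to1$ a.s. Since $\pi_j/(r_j\nu_j)$ has a finite positive limit, (b) follows.

*(b) implies (a).* In terms of the decreasingly ranked weights, (b) says that $j^{1/\sigma}\pi_{(j)}$ has a finite positive limit. The Pitman–Yor weights $\pi'_{(j)}$ have this property (Pitman and Yor 1997, Propositions 10 and 14). Place both ranked sequences on the same independent i.i.d. atoms. Any fixed index eventually drops out of $F(t)$ and $F'(t)$ as $t\to0$. Hence $F(t)/F'(t)\to\lim_j\pi_{(j)}/\pi'_{(j)}$.

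*(a) implies (c).* By the preceding step and transitivity, we may take $\theta=0$. That process is a normalized stable subordinator. We thus have a coupling in which $F(t)/\phi(t)$ has a finite positive limit a.s., where $\phi$ is the left-continuous version of a subordinator with $\mathbb Ee^{-s\phi(t)}=e^{-ts^\sigma}$. By scaling, there is $K$ such that, for all small $t$,

$$\mathbb P\{|\log F(t)-\sigma^{-1}\log t|\le K\}\ge3/4 .$$

Fix $k$. With probability at least $1-kt$ we have $F(t)=e^{-S_k}F_k(t)$, where

$$F_k(t)=\sum_{j>k}\nu_j\prod_{k<i<j}(1-\nu_i)\,\mathbf 1\{U_j<t\}$$

is independent of $S_k$. Taking $t$ small and conditioning on $F_k(t)$, we find a constant $c_k$ with $\mathbb P(|S_k-c_k|\le K)\ge1/2$. So an independent copy $(S_k^\dagger)$ satisfies $\mathbb P(|S_k-S_k^\dagger|\le2K)\ge1/4$ for all $k$.

The partial sums of independent symmetric variables either converge a.s. or tend to infinity in modulus in probability (Kallenberg 2002, Theorem 4.17). Hence $S_k-S_k^\dagger$ converges a.s. By Fubini's theorem there are constants $s_k$ such that $S_k-s_k$ converges a.s. With $r_j=e^{-s_{j-1}}$, this is the first half of (c).

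Now let $\tilde F(t)=\sum_jr_j\nu_j\mathbf 1\{U_j<t\}$. The ratio $\tilde F(t)/\phi(t)$ has an a.s. limit $\gamma\in(0,\infty)$. The sequence $\log\{e^{i/\sigma}\phi(e^{-i})\}$ is stationary and integrable. The ergodic theorem and Blumenthal's zero–one law therefore give

$$\log\gamma=\lim_{n\to\infty}\frac1n\sum_{i\le n}\log\{e^{i/\sigma}\tilde F(e^{-i})\}-\mathbb E\log\phi(1)\quad\text{a.s.}$$

The right side is unaffected by changing finitely many of the independent pairs $(\nu_j,U_j)$. So $\gamma$ is a.s. constant, and $t^{-1/\sigma}\tilde F(t)$ converges in law to $\gamma\phi(1)$. Taking Laplace transforms,

$$\prod_j\Big[1-t\,\mathbb E\big\{1-\exp(-t^{-1/\sigma}r_j\nu_j)\big\}\Big]\to e^{-\gamma^\sigma}.$$

Each factor lies in $[1-t,1]$, so $\sum_j\mathbb E(1-e^{-sr_j\nu_j})\sim\gamma^\sigma s^\sigma$ as $s\to\infty$. Karamata's Tauberian theorem and the monotone density theorem (Bingham et al. 1989, Section 1.7) yield

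$$\sum_j\mathbb P(r_j\nu_j>z)\sim\frac{\gamma^\sigma z^{-\sigma}}{\Gamma(1-\sigma)},\qquad z\to0.$$

Multiplying the $r_j$ by a constant gives (c). □

## References

Bingham NH, Goldie CM, Teugels JL (1989) Regular Variation. Cambridge University Press, Cambridge

Bobkov SG (2016) Proximity of probability distributions in terms of Fourier–Stieltjes transforms. Russian Mathematical Surveys 71(6):1021–1079

Bobkov SG, Marsiglietti A (2019) Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984

Brown M (1990) Error bounds for exponential approximations of geometric convolutions. The Annals of Probability 18(3):1388–1402

Doss H, Sellke T (1982) The tails of probabilities chosen from a Dirichlet prior. The Annals of Statistics 10(4):1302–1305

Gil-Leyva MF, Mena RH (2020) Stick-breaking processes with exchangeable length variables. arXiv:2008.04475

Gil-Leyva MF, Palacios Ramirez V, de Carvalho M (n.d.) On the tails of Pitman–Yor random probability measures: Transport maps and stick-breaking constructions. Manuscript

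Gnedin A, Iksanov A, Marynych A (2010) Limit theorems for the number of occupied boxes in the Bernoulli sieve. Theory of Stochastic Processes 16(2):44–57

Goldstein S (1979) Maximal coupling. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 46:193–204

Ishwaran H, James LF (2001) Gibbs sampling methods for stick-breaking priors. Journal of the American Statistical Association 96(453):161–173

Kakutani S (1948) On equivalence of infinite product measures. Annals of Mathematics 49:214–224

Kallenberg O (2002) Foundations of Modern Probability, 2nd edn. Springer, New York

Palacios Ramirez V, de Carvalho M, Gutiérrez L (2025) Heavy-tailed NGG-mixture models. Bayesian Analysis 20:1315–1343

Peköz EA, Röllin A, Ross N (2013) Total variation error bounds for geometric approximation. Bernoulli 19(2):610–632

Pitman J, Yakubovich Y (2018) Gaps and interleaving of point processes in sampling from a residual allocation model. arXiv:1804.10248

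Pitman J, Yor M (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. The Annals of Probability 25(2):855–900

Resnick SI (1971) Tail equivalence and its applications. Journal of Applied Probability 8:136–156

Strassen V (1965) The existence of probability measures with given marginals. The Annals of Mathematical Statistics 36:423–439

Thorisson H (2000) Coupling, Stationarity, and Regeneration. Springer, New York

Vaaler JD (1985) Some extremal functions in Fourier analysis. Bulletin of the American Mathematical Society 12:183–216
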